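# A Short Proof of Green's Conditions for Positively Weighted Frontier Portfolios

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider finitely many risky assets with a positive definite covariance matrix and means that are not all equal. Green (1986) determined when a given minimum-variance portfolio has strictly positive weights, and when no minimum-variance portfolio does. We derive both theorems, under his assumptions, from one covariance identity. The position that rules out positive weights is given by a formula, built from one asset's weight in the first theorem and from two in the second. No separation theorem, theorem of the alternative, or induction is used.

WHETHER VARIANCE CAN BE minimized while holding every asset long matters for the Capital Asset Pricing Model, which places the positively weighted market portfolio on the frontier. Roll [7], Rudd [9], and Roll and Ross [8] studied the question for the global minimum-variance portfolio. Green [3] answered it for the whole frontier, in terms of positions that are non-negatively correlated with every asset. His main result, Theorem 1, treats one frontier portfolio at a time. His Theorem 2, which is harder, says that if positivity fails all along the frontier, then one position with zero cost and zero mean accounts for all the failures.

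This paper proves both theorems in full. Green obtains the first from a dual system of inequalities and a lemma that turns one inequality into an equality. For the second he uses four more lemmas and a separating hyperplane. The second can also be read off from the theorem of the alternative of Gordan [2] and Stiemke [11], and Nielsen [5] devoted a brief note to it.¹ Citing that theorem, however, moves the work into its proof. Here the work consists of finding the point at which the last increasing weight crosses zero, and then cancelling two slopes.

The ingredients have precedents. Best and Grauer [1] give directly computable conditions for positive weights and show that the positively weighted frontier portfolios, if there are any, form a single segment. We share their view of the weights as functions along a line. Selecting the tightest lower bound and cancelling slopes are the steps of Fourier–Motzkin elimination in one variable (see Schrijver [10]). The position defined in equation (5) below is a closed form for two devices of Green's: applying the inverse covariance matrix to a unit vector, and mixing with the global minimum-variance portfolio. What we add is the identity (6) satisfied by that position, which makes the dual system and all five lemmas unnecessary.

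Section I fixes notation. Section II gives the identity and proves the first theorem, and Section III proves the second. Section IV contains an example, the case of efficient portfolios, and a comparison with other proofs. Section V concludes.

> ¹ We recall Nielsen's note as a short derivation from a standard result of this kind, but we have not been able to consult its text, or the full text of [1]. The comparisons in Section IV.C are with the arguments as described there.

## I. Notation and the Frontier

There are $n$ assets, with mean vector $E$ and positive definite covariance matrix $V$. Let $q$ be the vector of ones and $e_i$ the $i$th unit vector. We assume throughout that $E$ is not a multiple of $q$. A position $y\in R^n$ is a *portfolio* if $y'q=1$, a *hedge* if $y'q=0$, and *nontrivial* if $y\ne0$. Its covariances with the assets are the components of $Vy$. We write $x\gg0$ when every component of $x$ is strictly positive.

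Put $A=q'V^{-1}E$, $B=E'V^{-1}E$, $C=q'V^{-1}q$, and $D=BC-A^2$. Then $C>0$, and $D>0$ by the Cauchy–Schwarz inequality. In the mean-variance problem, the portfolio of least variance with mean $\mu$ is (Merton [4])

$$
x_\mu=V^{-1}[\gamma_1(\mu)E+\gamma_2(\mu)q],\qquad
\gamma_1(\mu)=\frac{C\mu-A}{D},\quad \gamma_2(\mu)=\frac{B-A\mu}{D}. \tag{1}
$$

Indeed, substitution gives $x_\mu'q=1$ and $x_\mu'E=\mu$. Any other portfolio with mean $\mu$ is $x_\mu+z$ with $z'q=z'E=0$, so $z'Vx_\mu=0$ and its variance is larger by $z'Vz$.

By (1), the covariance of any position $y$ with $x_\mu$ is

$$
y'Vx_\mu=\gamma_1(\mu)\,y'E+\gamma_2(\mu)\,y'q. \tag{2}
$$

The coefficient $\gamma_1$ vanishes only at $v=A/C$, the mean of the global minimum-variance portfolio, and $\gamma_2(v)=1/C$. For $\mu\ne v$, the portfolios uncorrelated with $x_\mu$ are those whose mean is the *zero-beta rate* $r_z(\mu)=-\gamma_2(\mu)/\gamma_1(\mu)$, and (2) reads

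$$
y'Vx_\mu=\gamma_1(\mu)\,[\,y'E-r_z(\mu)\,y'q\,]. \tag{3}
$$

Finally, let $w_i(\mu)$ be the weight of asset $i$ in $x_\mu$. By (1) it is an affine function of $\mu$, and we call its slope $h_i$.

## II. A Single Frontier Portfolio

Let $K=\{y\ne0: Vy\ge0\}$ be the set of nontrivial positions that are non-negatively correlated with every asset. Since $V$ is nonsingular, $Vy$ has a positive component whenever $y\in K$. Hence

$$
y\in K \text{ and } x\gg0 \quad\Longrightarrow\quad y'Vx>0. \tag{4}
$$

This gives the easy direction of each result below. For the other direction, take an asset $i$ and a mean $m$, and define

$$
y_i(m)=V^{-1}[\,e_i-w_i(m)\,q\,]. \tag{5}
$$

If $w_i(m)\le0$, then $Vy_i(m)\ge e_i$, so $y_i(m)\in K$. Moreover, because $q'x_\mu=1$,

$$
y_i(m)'Vx_\mu=w_i(\mu)-w_i(m)=h_i\,(\mu-m)\qquad\text{for all }\mu. \tag{6}
$$

**THEOREM 1** (Green): *Let $\mu\ne A/C$. Then $x_\mu\gg0$ if and only if neither of the following exists:*

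(i) *a nontrivial hedge $p$ with $p'E=0$ and $Vp\ge0$;*

(ii) *a portfolio $p$ with $p'E=r_z(\mu)$ and either $Vp\ge0$ or $Vp\le0$.*

*Proof:* If $p$ is of either type, then $p$ or $-p$ lies in $K$, and $p'Vx_\mu=0$ by (3). So (4) rules out $x_\mu\gg0$.

Conversely, suppose $w_k(\mu)\le0$ for some $k$. Then $y=y_k(\mu)$ lies in $K$, and $y'Vx_\mu=0$ by (6). Thus $y'E=r_z(\mu)\,y'q$ by (3). If $y'q=0$, then $y$ is of type (i). Otherwise $y/(y'q)$ is of type (ii). Q.E.D.

The same position handles the one mean at which there is no zero-beta rate.

**COROLLARY** (Green): *The global minimum-variance portfolio satisfies $x_v\gg0$ if and only if there is no nontrivial hedge $y$ with $Vy\ge0$.*

*Proof:* By (2), $y$ is a hedge exactly when $y'Vx_v=0$. If $x_v\gg0$, then (4) shows that $K$ contains no hedge. If $w_k(v)\le0$, then $y_k(v)$ lies in $K$ and is a hedge by (6). Q.E.D.

## III. The Whole Frontier

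We now need a member of $K$ that is uncorrelated with all frontier portfolios at once. In view of (6), it is enough to find a mean at which two weights are nonpositive, one of them increasing and the other not.

**THEOREM 2** (Green): *No frontier portfolio satisfies $x_\mu\gg0$ if and only if there is a nontrivial hedge $y$ with $y'E=0$ and $Vy\ge0$.*

*Proof:* Such a hedge has $y'Vx_\mu=0$ for every $\mu$ by (2), so (4) rules out $x_\mu\gg0$.

Conversely, suppose that no $x_\mu$ is strictly positive. The weights sum to one and are not all constant, so at least one has positive slope. Among the weights with positive slope, let $w_j$ be the last to cross zero as $\mu$ increases, and let it do so at $\mu=m$. All these weights are positive for $\mu>m$. If the remaining weights were all positive at $m$, we would have $x_\mu\gg0$ for $\mu$ slightly above $m$. So there is an asset $k$ such that

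$$
h_k\le0<h_j,\qquad w_k(m)\le0=w_j(m).
$$

Set

$$
y=h_j\,y_k(m)-h_k\,y_j(m). \tag{7}
$$

Then $Vy\ge h_je_k$, so $y\in K$. By (6),

$$
y'Vx_\mu=(h_jh_k-h_kh_j)(\mu-m)=0\qquad\text{for all }\mu.
$$

Taking $\mu=v$ in (2) gives $y'q=0$, and any other $\mu$ then gives $y'E=0$. Q.E.D.

Constant weights, ties in the choice of $j$, and weights that are zero rather than negative need no separate treatment. The proof also shows that the hedge can be chosen to have the same covariance with all assets except at most two, since (5) and (7) give

$$
Vy=h_j\,e_k+|h_k|\,e_j+h_j\,|w_k(m)|\,q. \tag{8}
$$

## IV. Special Cases and Comparisons

Nothing in this section is needed for the proofs above.

### A. A Three-Asset Example

Example 1 of Green [3] has

$$
E=\begin{bmatrix}10.1\\9.1\\11.1\end{bmatrix},\qquad
V=\begin{bmatrix}53&50&66\\50&54&77\\66&77&122\end{bmatrix}.
$$

With $t=\mu-10.1$, the frontier is

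$$
x_\mu=\tfrac1{78}\,(98+36t,\;-10-57t,\;-10+21t)'.
$$

The first and third weights increase, and the third crosses zero last, at $t=10/21$. There the second weight is $-10/21$. So $j=3$ and $k=2$, and (8) gives

$$
78\,Vy=21e_2+57e_3+10q=(10,31,67)'.
$$

Hence $y=\frac1{78}(-2,1,1)'$, a positive multiple of the hedge that Green exhibits.

### B. Efficient Portfolios

Green [3, Section IV.E] observes that a hedge in $K$ with nonpositive mean excludes positive weights on the efficient half of the frontier. Our construction yields the converse as well.

**PROPOSITION:** *No frontier portfolio with $\mu\ge v$ satisfies $x_\mu\gg0$ if and only if there is a nontrivial hedge $y$ with $y'E\le0$ and $Vy\ge0$.*

*Proof:* For a hedge $y$, equation (2) becomes

$$
y'Vx_\mu=(C/D)(\mu-v)\,y'E. \tag{9}
$$

Together with (4), this proves sufficiency.

For necessity, define $m$ as in the proof of Theorem 2. That proof uses the failure of positivity only at means slightly above $m$, so it applies unchanged if $m\ge v$. If $m<v$, every weight with positive slope is positive at $v$, so some $k$ has $h_k\le0$ and $w_k(v)\le0$. As in the Corollary, $y=y_k(v)$ is a hedge in $K$. Comparing (6) with (9) gives $y'E=Dh_k/C\le0$. Q.E.D.

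### C. Other Proofs

*Green's proofs.* For Theorem 1, Green starts from $V^{-1}e_k$, whose covariance with $x_\mu$ is only known to be nonpositive. He then needs a convexity lemma to reach zero covariance. Formula (5) reaches it directly, a modest saving on an argument that was already elementary. For Theorem 2 the saving is much larger. The choice of $j$ and $k$ and formula (7) replace the argument in his text and his entire Appendix.

*Theorems of the alternative.* The Gordan–Stiemke theorem says that a subspace $L$ of $R^n$ contains no strictly positive vector if and only if $L^\perp$ contains a nonzero non-negative vector. Take $L$ to be the span of $V^{-1}q$ and $V^{-1}E$. Its strictly positive vectors are the positive multiples of positively weighted frontier portfolios, and $L^\perp=\{Vy:y'q=y'E=0\}$. For this $L$, then, the cited theorem is Theorem 2 in other notation, and a complete argument must include its proof. The usual proof rests on the separation of convex sets (see Rockafellar [6]). Stiemke's elementary proof, as presented by von Stengel [12, Section 5], is an induction on $n$ with two cases, and also uses the fact that row space and null space are orthogonal complements. Section III needs none of this, because the frontier has only one parameter.

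*Intersecting intervals.* One can also solve each inequality $w_i(\mu)>0$ for $\mu$ and compare the resulting bounds, as one does to find the segment of Best and Grauer [1]. To obtain Theorem 2 in this way, one sorts the weights into increasing, decreasing, and constant ones, and treats a nonpositive constant weight separately from a pair of incompatible bounds. Elimination then produces a member of $K$ whose covariance with the frontier is a nonpositive constant, which must still be corrected to zero. This is the argument nearest to ours. Section III uses only one bound and has no cases, and the correction is already contained in (5).

## V. Concluding Remarks

Both of Green's theorems follow from the fact that the change in a frontier weight is a covariance with the explicit position (5). When the weight is nonpositive, that position is non-negatively correlated with every asset. One such position accounts for a failure of positivity at a given mean. If positivity fails at every mean, two of them, taken where the last increasing weight crosses zero, combine into a zero-mean hedge that accounts for the whole frontier.
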